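# The Limits of Restart Exploration in Model-Free Simulation: Optimal Rates and a Phase Transition at Cubic Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much parallelization, restarting and cloning can help a simulation reach a rare event when only part of each transition is observed. The dynamics are state-dependent random walks in any dimension, run for $n$ steps of size $1/n$, with finitely many transition types and positive analytic transition probabilities. Their large deviation action splits into a visible and a hidden part. For budgets $n\ll B\ll n^3$, the hidden part gives the decay rate of the best success probability over all adaptive strategies, including those that know the model. For sufficiently large polynomial budgets the same holds with a reduced hidden part, computed by a finite partition refinement. One strategy, which knows neither the dynamics nor the target, attains both rates. When the refinement needs at most one round, as it does generically, the two regimes meet at $B\asymp n^3$. We also find the optimal second-moment rate of unbiased weighted estimators, under a nondegeneracy condition in the large-budget regime.

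## 1. Introduction

A simulator with unknown dynamics cannot be tilted, but it can usually be stopped, saved and restarted. Multilevel splitting, Fleming–Viot systems and Go-Explore (Ecoffet et al. 2021) all rely on this ability. They choose where to restart by looking at a score or signal that shows only part of the state. How much can any such method gain, and can that gain be obtained without knowing the model?

Garcia, Bermolen, Jonckheere and Shneer (2025) studied these questions under a fixed budget for one-dimensional random walks and Lévy processes. They found a threshold beyond which dividing the budget among more independent runs is exponentially harmful. They also estimated the gain from restarting with a prescribed law, such as a quasi-stationary distribution. They proposed general Markovian dynamics and higher dimensions as the next step. Their results concern particular strategies and leave open what the best strategy can achieve.

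For restarts from the initial state, Luby et al. (1993) gave a universal schedule that is optimal up to a logarithmic factor. Restarts from intermediate states are more powerful, and have been analyzed under structural assumptions by Aldous and Vazirani (1994) and Mhammedi et al. (2024). In rare-event simulation, Glasserman et al. (1998) showed that splitting fails when its levels do not match the most likely path. Dean and Dupuis (2009) designed efficient splitting schemes from subsolutions of a model-dependent equation. Cérou et al. (2022) computed the small-noise variance exponent of adaptive multilevel splitting for a given reaction coordinate. Webber et al. (2020) found the least asymptotic variance of weighted ensemble methods, and approached it with bins built from the model. To our knowledge, the best exponent available to all strategies using a given feedback has not been determined before.

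Several of our tools have predecessors. The partition refinement is an infinitesimal form of lumpability (Kemeny and Snell 1960). Distinguishing states by testing copies of them is due to Larsen and Skou (1991). Selecting among simulated candidates with a compensating weight goes back to Rosenbluth and Rosenbluth (1955), and mixture weights appear in Veach and Guibas (1995). Bucklew et al. (2004) used mixtures of tilts of a known law to obtain samplers that do not depend on the event. Our random marking argument is inspired by the isolation technique of Valiant and Vazirani (1986).

### Problem statement and contributions

We consider a state-dependent walk with a horizon of $n$ steps, finitely many transition types and positive analytic transition probabilities. A strategy may simulate one more step from any state it has generated. It sees only a *label* of that step, and may do this $B$ times.

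1. **A limit for all strategies.** If $B=o(n^3)$, restarts can remove only the part of the action that is visible in the labels. This holds even if the strategy knows the model and uses its budget to infer hidden states. A second bound, based on a refinement of the labels, holds for every budget (Theorem 1).

2. **An optimal model-free strategy.** One strategy, knowing neither the dynamics nor the target, attains the first bound when $B\gg n$. It attains the second when $B\gg n^{2k^*+1}$, where $k^*$ is the number of refinement rounds (Theorem 2 and Corollary 1). Generically $k^*\le1$, and the transition is then at $n^3$. One noisy bit per step can be useless below this budget and sufficient for complete control above it.

3. **Optimal estimation.** The same quantities give the optimal second-moment rate of unbiased weighted estimators, under a nondegeneracy condition in the large-budget regime (Theorem 3). If, in addition, the refinement separates all transition types, one model-free estimator of polynomial cost is logarithmically efficient for all continuity sets at once.

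### Organization of the paper

Section 2 describes the model and the strategies, and Section 3 states the results. Section 4 proves Theorem 1, whose main step is an inequality for adaptive search with weak signals. Section 5 proves Theorems 2 and 3.

## 2. Exploration strategies

### 2.1. Dynamics and feedback

Let $\mathcal J$ be a finite set of transition types, called *letters*. Let $(e_j)$ be the standard basis of $\mathbb R^{\mathcal J}$, let $|\cdot|$ be the $\ell^1$ norm, and put $\mathcal S=\{z\ge0:|z|\le1\}$. Throughout, the functions $p_j$, $j\in\mathcal J$, are positive and real-analytic on a neighbourhood of $\mathcal S$, and they sum to one. The chain is
$$
Z_0=0,\qquad Z_{i+1}=Z_i+e_j/n\quad\text{with probability }p_j(Z_i),\qquad 0\le i<n .
$$
Thus $Z$ counts the transitions of each type. A walk in $\mathbb R^d$ with steps $v_j/n$, whose step probabilities depend on position and time, is an affine image of such a chain.

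The linear interpolation $\phi^n$ of $i/n\mapsto Z_i$ lies in
$$
\mathcal K=\{\phi:[0,1]\to\mathcal S\ \text{Lipschitz}:\ \phi(0)=0,\ \dot\phi(t)\text{ is a probability vector for a.e. }t\}.
$$
This space is compact in the uniform norm. A *target* is a set $G\subset\mathcal K$.

The feedback is a partition $\mathcal P_0$ of $\mathcal J$. The *label* of a letter is the name of its block. It may be the increment of a score, a sensor reading, or both. For $c\subset\mathcal J$ and a vector $r$, we write $r_c=\sum_{j\in c}r_j$.

### 2.2. Restart strategies

A *strategy* grows a tree from a root in state $0$. In one *call* it chooses an existing vertex $v$ of depth less than $n$, in state $z_v$. The simulator draws a letter $j$ from $p(z_v)$, creates a child in state $z_v+e_j/n$, and reports the label of $j$. Choices may depend on all earlier labels, on private randomness, and on $p$, $n$ and $G$. A strategy is *model-free* if its only inputs are $n$, the budget and the list of label names.

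This class contains independent parallel runs. It also contains Fleming–Viot, splitting, weighted ensemble and archive methods whose decisions are based on the labels.

A vertex $v$ of depth $n$ determines a path $\phi_v\in\mathcal K$. Our performance criterion is
$$
\pi_n(G,B)=\sup\ \mathbb P\big(\phi_v\in G\text{ for some }v\text{ of depth }n\big),
$$
where the supremum is over strategies making at most $B$ calls.

### 2.3. A universal strategy

The following strategy describes each candidate step by its effect on future labels. It then selects among candidates using a randomly chosen preference.

*Probes.* Let $\mathcal T_0=\emptyset$. Let $\mathcal T_{i+1}$ be the countable set of lists $T=(y;T_1,\dots,T_s)$, where $y$ is a label, $s\ge0$ and $T_1,\dots,T_s\in\mathcal T_i$. Note that $\mathcal T_i\subset\mathcal T_{i+1}$. To *run* $T$ at $v$, make a call at $v$, creating $v'$, and return
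$$
\mathbf 1\{v'\text{ has label }y\}\prod_{a=1}^sD_{T_a}(v').
$$
Here $D_T(v')$ is the sum of $n^2$ runs of $T$ at $v'$, minus the sum of $n^2$ runs at its parent, all divided by $n$. Every run uses fresh calls. For example, $D_{(y)}(v')$ estimates $n$ times the change in the probability of $y$ caused by the last step. For a fixed $T\in\mathcal T_k$, computing $D_T(v')$ takes $O(n^{2k})$ calls and reaches at most $k$ levels below $v'$.

*Fingerprints and rules.* Fix $k\ge0$ and an integer $M\ge1$, and let $\mathcal X=\mathcal P_0\times[-1,1]^{\mathcal T_k}$. The *fingerprint* $\hat\chi(v')\in\mathcal X$ consists of the label of $v'$ and, for each $T\in\mathcal T_k$, the hyperbolic tangent of an average of $M$ copies of $D_T(v')$. At depths greater than $n-k$, the latter coordinates are set to zero.

Fix a uniformly dense sequence $g_1,g_2,\dots$ in $C([0,1]\times\mathcal X)$, each depending on finitely many coordinates. Such a sequence exists by the Stone–Weierstrass theorem. We call its members *rules*.

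*The strategy $\mathsf U_k$.*

1. Draw $\nu\in\{1,\dots,M\}$ with probability $\omega_\nu\propto2^{-\nu}$, and start at the root.
2. At step $i=0,\dots,n-1$, create $M$ new children of the current vertex. Compute the fingerprint coordinates used by $g_1,\dots,g_M$. Move to a child $v'$ with probability proportional to $\exp g_\nu(i/n,\hat\chi(v'))$.
3. Output the resulting path $\Phi$ and the weight $W=(\sum_{\nu\le M}\omega_\nu R_\nu)^{-1}$. Here $R_\nu$ is the product, over all steps, of $M$ times the probability that rule $\nu$ assigns to the chosen child.

The cost is at most $C(M)n^{2k+1}$. Given a budget $B_n$, we use the largest affordable $M$. If $B_n\gg n^{2k+1}$, meaning that the ratio tends to infinity, then $M\to\infty$.

Finally, the strategy $\mathsf U$ spends $B^{(k)}=2^{-k-1}B$ calls on independent runs of $\mathsf U_k$, for every $k$ it can afford. Each run has budget $n^{2k+1}\min\{n,(B^{(k)}/n^{2k+1})^{1/2}\}$. Both $\mathsf U_k$ and $\mathsf U$ are model-free.

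## 3. Main results

### 3.1. Visible and hidden action

Two letters with the same label may still affect later labels differently. Starting from $\mathcal P_0$, define partitions $\mathcal P_k$, with equivalence relations $\sim_k$, by
$$
j\sim_{k+1}j'\iff j\sim_kj'\ \text{ and }\ \partial_jp_c\equiv\partial_{j'}p_c\text{ on }\mathcal S\text{ for every }c\in\mathcal P_k. \tag{1}
$$
Let $k^*<|\mathcal J|$ be the first $k$ with $\mathcal P_{k+1}=\mathcal P_k$. For $\phi\in\mathcal K$, define
$$
I(\phi)=\int_0^1\sum_{j\in\mathcal J}\dot\phi_j\log\frac{\dot\phi_j}{p_j(\phi)}\,dt,\qquad
A_k(\phi)=\int_0^1\sum_{c\in\mathcal P_k}\dot\phi_c\log\frac{\dot\phi_c}{p_c(\phi)}\,dt,\qquad I_k=I-A_k .
$$
Here $I$ is the usual large deviation action. We call $A_k$ its *visible* part and $I_k$ its *hidden* part. The log-sum inequality gives $I\ge I_0\ge I_1\ge\dots\ge0$. If $\mathcal P_k$ consists of singletons, then $I_k=0$.

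Let $\Sigma_k$ be the set of $z\in\mathcal S$ at which a separation in (1) degenerates. That is, for some $i<k$ and some $j\sim_ij'$ with $j\not\sim_{i+1}j'$, we have $\partial_jp_c(z)=\partial_{j'}p_c(z)$ for all $c\in\mathcal P_i$. Then $\Sigma_0=\emptyset$. Each $\Sigma_k$ is closed, and has Lebesgue measure zero by analyticity.

We call $G$ a *continuity set* of a rate function if its infima over the interior and the closure of $G$ agree.

### 3.2. Exploration

**Theorem 1.** *Let $G\subset\mathcal K$ be closed.*

*(a) If $B_n=o(n^3)$, then* $\displaystyle\limsup_n\frac1n\log\pi_n(G,B_n)\le-\inf_GI_0$.

*(b) For every sequence $B_n\ge1$,* $\displaystyle\limsup_n\frac1n\log\frac{\pi_n(G,B_n)}{B_n}\le-\inf_GI_{k^*}$.

**Theorem 2.** *Let $\Phi$ be the output of $\mathsf U_k$ with budget $B_n\gg n^{2k+1}$, and let $G\subset\mathcal K$ be open.*

*(a)* $\displaystyle\liminf_n\frac1n\log\mathbb P(\Phi\in G)\ge-\inf_GI_k$.

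*(b) If $G$ contains a path $\phi$ that avoids $\Sigma_k$ and has $I_k(\phi)=0$, then $\liminf_n\mathbb P(\Phi\in G)>0$.*

**Corollary 1 (Optimal rates).** *Let $G$ be a continuity set of $I_0$ and $I_{k^*}$. Then*
$$
-\lim_n\frac1n\log\pi_n(G,B_n)=
\begin{cases}
\inf_GI_0,& n\ll B_n\ll n^3,\\[2pt]
(\inf_GI_{k^*}-\beta)^+,& B_n\gg n^{2k^*+1},\ \frac1n\log B_n\to\beta\in[0,\infty).
\end{cases}
$$
*The strategy $\mathsf U$ attains both rates. Under the hypotheses of Theorem 2(b), its success probability tends to one.*

*Proof.* If one run succeeds with probability $x$, then $N$ independent runs succeed with probability $1-(1-x)^N\ge(1-e^{-1})\min(1,Nx)$. When $B_n\gg n^{2k+1}$, the number of runs of $\mathsf U_k$ made by $\mathsf U$ tends to infinity and equals $B_ne^{-o(n)}$. Apply Theorems 1 and 2. ∎

**Remark 1 (The generic case).** Suppose there are at least two labels. The condition that $\mathcal P_1$ consists of singletons is then open and dense in the $C^1$ topology. For density, multiply $p_j$, for $j$ in one label, by $e^{\varepsilon\langle a,z\rangle}$ and renormalize, where $a$ has distinct coordinates. Under this condition $k^*\le1$ and $I_1=0$. With a single label, $k^*=0$ and $I_0=I$, so no strategy beats independent runs on the exponential scale.

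**Remark 2 (Too many workers).** Suppose $k^*=1$ and a polynomial budget $B$ is divided equally among $N$ workers who do not communicate. They can achieve the rate $I_1$ if $B/N\gg n^3$. By Theorem 1(a) and a union bound, they cannot beat $I_0$ if $B/N\ll n^3$. This is a counterpart, for arbitrary restart strategies, of the threshold in the number of particles found by Garcia et al. (2025).

### 3.3. Estimation

An *unbiased weighted strategy* assigns weights $W_v\ge0$ to its vertices of depth $n$, in such a way that
$$
\hat p(G)=\sum_vW_v\mathbf 1\{\phi_v\in G\}
$$
has mean $\mathbb P(\phi^n\in G)$ for every $G$.

**Theorem 3.** *(a) Let $k=0$ and $B_n=o(n^3)$, or let $k=k^*$ and $B_n=e^{o(n)}$. For any unbiased weighted strategies with budgets $B_n$ and any open $G$,*
$$
\liminf_n\frac1n\log\mathbb E\,\hat p(G)^2\ge-\inf_G(2I-I_k).
$$
*(b) For every $k$, the estimator $\hat p(G)=W\mathbf 1\{\Phi\in G\}$ of $\mathsf U_k$ is unbiased. Suppose that $B_n\gg n^{2k+1}$, that $G$ is closed, and that every path in $G$ spends zero time in $\Sigma_k$. Then*
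$$
\limsup_n\frac1n\log\mathbb E\,\hat p(G)^2\le-\inf_G(2I-I_k).
$$

The condition on $\Sigma_k$ is void for $k=0$. If $\mathcal P_k$ consists of singletons and $\Sigma_k=\emptyset$, part (b) gives $\mathbb E\,\hat p(G)^2=\mathbb P(\phi^n\in G)^2e^{o(n)}$ for every continuity set of $I$. This is the logarithmic efficiency of optimal importance sampling, obtained without access to transition probabilities.

**Example 1 (One noisy bit).** Take a walk $X$ in $\mathbb R^d$ as in Section 2.1, with distinct steps $v_s/n$. Its only feedback is a bit, conditionally independent of the step, which equals one with probability $(1+e^{-\langle a,X\rangle})^{-1}$. The letters are the pairs (step, bit). Assume the numbers $\langle a,v_s\rangle$ are distinct. Then $\mathcal P_1$ consists of singletons and $\Sigma_1=\emptyset$.

For a target depending only on $X$, convexity of relative entropy gives $\inf_GI_0=\inf_GI$. So with $B\ll n^3$ no strategy improves the exponent of plain Monte Carlo. With $B\gg n^3$, $\mathsf U$ reaches any given nonempty open target with probability tending to one, and $\mathsf U_1$ is logarithmically efficient. The vector $a$ need not be related to the target.

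**Example 2 (A multiclass queue).** An infinite-server queue holds $nx_i$ customers of class $i\le d$. At each step a class $i$ customer arrives with probability $\lambda_i>0$, or one leaves with probability $\mu_ix_i$, where $\mu_i>0$, or nothing happens. Assume $x_i(0)>1$ and $\sum_i(\lambda_i+\mu_i(x_i(0)+1))<1$. Only the total population is observed.

Then $\mathcal P_1$ groups the arrivals, and likewise the departures, by the value of $\mu_i$. Moreover $k^*\le1$ and $\Sigma_1=\emptyset$. Let $G$ be the event that $x_1$ reaches $x_1(0)+\alpha$, where $0<\alpha<1$, and put
$$
\varrho_0=\frac{\lambda_1}{\sum_i\lambda_i},\qquad \varrho_1=\frac{\lambda_1}{\sum_{i:\mu_i=\mu_1}\lambda_i}.
$$
For $k=0,1$,
$$
\inf_GI_k=\sup_{s\ge0}\{s\alpha-\log(1-\varrho_k+\varrho_ke^s)\}.
$$
Indeed, the integrand of $I_k$ is at least $s$ times the frequency of class 1 arrivals, minus $\log(1-\varrho_k+\varrho_ke^s)$. The resulting bound is attained by a linear path using only the block of these arrivals. The formula is continuous in $\alpha$, so Corollary 1 applies. In particular, if $\alpha>\varrho_0$ and $\mu_1$ differs from all other service rates, success is exponentially unlikely for $B\ll n^3$ and asymptotically certain for $B\gg n^3$.

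## 4. Proof of Theorem 1

### 4.1. Preliminaries

Let $L\ge1$ be a Lipschitz constant on $\mathcal S$ for all the functions $\log p_j$. It is then also one for every $\log p_c$. For continuous $h:[0,1]\times\mathcal S\to\mathbb R^{\mathcal J}$, put
$$
\langle h,\phi\rangle=\int_0^1\sum_jh_j(t,\phi(t))\,\dot\phi_j(t)\,dt .
$$
This is continuous on $\mathcal K$, because uniform convergence in $\mathcal K$ implies weak-* convergence of derivatives. For a trajectory with letters $j_1,\dots,j_n$, states $z_i$ and path $\phi$,
$$
\sum_{i<n}h_{j_{i+1}}(i/n,z_i)=n\langle h,\phi\rangle+o(n), \tag{2}
$$
uniformly over trajectories.

Let $\mathcal R$ be the set of continuous maps from $[0,1]$ to positive probability vectors on $\mathcal J$. Fix $k$. For $r\in\mathcal R$ and $j\in c\in\mathcal P_k$, set
$$
h^r_j(t,z)=\log\frac{r_j(t)}{p_j(z)},\qquad \bar h^r_j(t,z)=\log\frac{r_c(t)}{p_c(z)} .
$$

**Lemma 1.** *We have*
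$$
I=\sup_{r\in\mathcal R}\langle h^r,\cdot\rangle,\qquad A_k=\sup_{r\in\mathcal R}\langle\bar h^r,\cdot\rangle,\qquad I_k=\sup_{r\in\mathcal R}\langle h^r-\bar h^r,\cdot\rangle .
$$
*These functions are lower semicontinuous on $\mathcal K$, and continuous under $L^1$ convergence of derivatives. The paths $\phi^n$ satisfy the large deviation principle with rate function $I$.*

The last assertion is classical (see Dupuis and Ellis 1997). We include the short argument.

*Proof.* Gibbs' inequality bounds each supremum by the corresponding function. Conversely, let $u$ be the uniform vector and take $r=(1-\eta)\dot\phi+\eta u$. Since $r\ge(1-\eta)\dot\phi$, this choice attains $I(\phi)$ and $A_k(\phi)$, and hence their difference, up to $|\log(1-\eta)|$. It can be approximated in $L^1$ by elements of $\mathcal R$ bounded below by $\eta u$. This proves the formulas and lower semicontinuity. The $L^1$ continuity follows from uniform continuity of the integrands.

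Let $G$ be closed and $\eta>0$. Each $\phi\in G$ has a neighbourhood on which $\langle h^r,\cdot\rangle\ge I(\phi)-\eta$ for some $r$. By (2), $\mathbb Ee^{n\langle h^r,\phi^n\rangle}=e^{o(n)}$. Markov's inequality and a finite subcover give the upper bound. We call this the *covering argument*.

For the lower bound it suffices, by $L^1$ continuity, to treat neighbourhoods of $\phi=\int_0^\cdot r$ with $r\in\mathcal R$. If the letters are drawn independently with laws $r(i/n)$, the path converges to $\phi$ in probability. The true law has density $e^{-n\langle h^r,\phi^n\rangle+o(n)}$ with respect to this one, and $\langle h^r,\phi\rangle=I(\phi)$. ∎

The main ingredient concerns the following *game of height $\ell$*. Fix $\varepsilon>0$, $\Gamma\ge1$ and $f:\mathcal J\to[-\Gamma,\Gamma]$. A *kernel* $\kappa$ assigns a probability vector $\kappa(w)$ on $\mathcal J$ to each word $w$ of a given length. It is

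- *weak* if $\kappa_j(w)\le e^{\varepsilon}\kappa_j(w')$ for all $j$ whenever $w$ and $w'$ differ in one letter;
- *fair* if $\sum_j\kappa_j(w)e^{f(j)}\le1$ for all $w$.

A player grows a tree whose vertices carry hidden words, starting from a root with the empty word. In one *move* the player chooses a vertex $v$ and a weak kernel $\kappa$, and a letter is drawn from $\kappa(w_v)$. There are two kinds of moves.

- In a *test*, the letter is shown to the player.
- In a *birth*, the letter stays hidden and is appended to $w_v$ to form the word of a new child. A birth requires that $\kappa$ be fair and that $v$ have height less than $\ell$.

The player may adapt and randomize, and stops after a bounded number $\tau$ of moves. It then names a vertex of height $\ell$ or resigns. The score $S$ is the sum of $f$ over the word of the named vertex, and is $-\infty$ after resignation.

**Lemma 2.** *There is a constant $C$, depending only on $\Gamma$, such that for all powers of two $4\le m\le\ell$, every player making at most $b$ moves satisfies*
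$$
\mathbb Ee^S\le\exp\Big(m^3\varepsilon^2b+C\ell\,\frac{\log m}{m}\Big).
$$

The bound contains no term of order $\log b$, although the player may create up to $b$ candidates. This is what allows us to reach the exact threshold $n^3$.

### 4.2. Proof of the theorem

Fix $r\in\mathcal R$ and write $h=h^r-\bar h^r$, with $k=0$ in part (a) and $k=k^*$ in part (b). By Lemma 1 and the covering argument, it suffices to prove, uniformly over strategies, that
$$
\mathbb E\max_ve^{n\langle h,\phi_v\rangle}\le
\begin{cases}e^{o(n)}&\text{in (a)},\\ B_ne^{o(n)}&\text{in (b)}.\end{cases} \tag{3}
$$
The maximum is over vertices of depth $n$, and is zero if there are none.

*Part (a).* Let $\ell$ be the power of two in $[\sqrt n,2\sqrt n)$. Put $s=\lfloor n/\ell\rfloor$ and $\varepsilon=4L/n$. Fix integers $0=t_0<t_1<\dots<t_s\le B_n$. Let $u_i$ be the vertex created by call $t_i$, with $u_0$ the root. Put
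$$
f_i(j)=h_j(i\ell/n,z_{u_i})-\varepsilon\ell .
$$
These functions are bounded by a constant $\Gamma$ depending only on $r$ and $p$. If $u_i$ has depth $i\ell$ and $u_{i+1}$ is a descendant of $u_i$ at distance $\ell$, let $Y_i$ be the exponential of the sum of $f_i$ over the letters between them. Otherwise let $Y_i=0$.

Condition on the entire history up to call $t_i$, hidden letters included, and suppose $u_i$ has depth $i\ell$. It has no descendants yet. A player in the game of height $\ell$, with root $u_i$ and function $f_i$, can reproduce the next $t_{i+1}-t_i$ calls as follows.

- A call outside the subtree of $u_i$ is simulated with private randomness.
- A call in the subtree, at distance less than $\ell$ from $u_i$, becomes two moves. A test with kernel $p(z)$ supplies a label $y$. A birth with kernel $\mathbf 1\{j\in y\}p_j(z)/p_y(z)$ then supplies the hidden letter.
- A call at distance at least $\ell$ becomes a test with kernel $p(z)$ at the ancestor at distance $\ell$. The letters below that ancestor are outcomes of earlier tests, so the player knows them.

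In each kernel, $z$ is the state of the called vertex, viewed as a function of the hidden word. Changing one letter moves $z$ by at most $2/n$, so all these kernels are weak. For a birth we have $|z-z_{u_i}|\le\ell/n$, and therefore
$$
\sum_{j\in y}\frac{p_j(z)}{p_y(z)}e^{f_i(j)}\le e^{2L\ell/n-\varepsilon\ell}\sum_{j\in y}\frac{r_j(i\ell/n)}{r_y(i\ell/n)}\le1 .
$$
So the births are fair, and Lemma 2 bounds the conditional mean of $Y_i$ with $b=2(t_{i+1}-t_i)$. Successive conditioning gives, for each fixed $m$ and large $n$,
$$
\mathbb E\prod_{i<s}Y_i\le\exp\Big(2m^3\varepsilon^2B_n+Cn\frac{\log m}m\Big).
$$

Now let $v$ have depth $n$, and let $(t_i)$ be the creation times of its ancestors at depths $i\ell$. By (2) and uniform continuity of $h$, we have $e^{n\langle h,\phi_v\rangle}\le e^{o(n)}\prod_iY_i$. There are at most $B_n^s=e^{o(n)}$ sequences $(t_i)$, and $\varepsilon^2B_n=o(n)$. Summing over the sequences, and letting $n$ and then $m$ tend to infinity, proves (3).

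*Part (b).* Two points of $\mathcal S$ with the same totals $(z_c)_{c\in\mathcal P_{k^*}}$ differ by a linear combination of vectors $e_j-e_{j'}$ with $j\sim_{k^*}j'$. Since $\mathcal P_{k^*+1}=\mathcal P_{k^*}$ and $\mathcal S$ is convex, each $p_c(z)$, $c\in\mathcal P_{k^*}$, depends only on these totals.

We may therefore generate the experiment in two stages. First draw the $\mathcal P_{k^*}$-blocks of all calls. They determine the labels, and hence the tree. Then draw the letters within their blocks, with probabilities $p_j(z)/p_c(z)$. Given the first stage, the product of the factors $e^{h_j}=(r_j/r_c)/(p_j/p_c)$ along any branch has mean one. Summing over at most $B_n$ branches and using (2) proves (3). ∎

### 4.3. Proof of the auxiliary lemma

We use the following change of measure. Consider a bounded number of successive draws under two laws $\mathbb P$ and $\widetilde{\mathbb P}$. Suppose the conditional probabilities at draw $t$ have ratios in $[e^{-\delta_t},e^{\delta_t}]$, where $\delta_t$ is determined by the past. Then, for $q>1$ and $Y\ge0$,
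$$
\mathbb E\Big[Ye^{-\frac q2\sum_t\delta_t^2}\Big]\le\big(\widetilde{\mathbb E}\,Y^{q/(q-1)}\big)^{(q-1)/q}. \tag{4}
$$
Indeed, each log-likelihood ratio has nonpositive conditional mean under $\widetilde{\mathbb P}$. By Hoeffding's lemma, the density $\Lambda=d\mathbb P/d\widetilde{\mathbb P}$ satisfies $\widetilde{\mathbb E}[\Lambda^qe^{-q^2\sum_t\delta_t^2/2}]\le1$. Hölder's inequality gives (4).

*Proof of Lemma 2.* Fix a letter $j_0$ and put $K=m^3\varepsilon^2$. For each power of two $\ell\ge m$, define
$$
a_\ell=1-\frac2m+\frac1\ell\in\Big(\frac12,1\Big),\qquad
V_\ell=\sup\ \log^+\big\|e^{S-K\tau}\big\|_{a_\ell}.
$$
Here $\|X\|_a=(\mathbb EX^a)^{1/a}$, and the supremum is over players in the game of height $\ell$. We claim that
$$
V_m=0,\qquad V_{2\ell}\le2V_\ell+C_1\log\ell, \tag{5}
$$
where $C_1$ depends only on $\Gamma$. Dividing by $2\ell$ and summing over scales then gives $V_\ell\le C_2\ell(\log m)/m$. The lemma follows, since
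$$
\mathbb Ee^S\le e^{2\Gamma\ell/m}\,\mathbb Ee^{a_\ell S}\le\exp(2\Gamma\ell/m+Kb+V_\ell).
$$

*Step 1: height $m$.* Let $\widetilde{\mathbb P}$ be the law in which every kernel is evaluated at $j_0\cdots j_0$ instead of the true word. The hidden letters then influence nothing and can be drawn after the player stops. Fairness gives $\widetilde{\mathbb E}e^S\le1$. Apply (4) with $q=m$, $\delta_t=\varepsilon m$ and $Y=e^{a_mS}$. Since $\frac q2\sum_t\delta_t^2=K\tau/2\le a_mK\tau$, we obtain $V_m=0$.

*Step 2: isolating a middle vertex.* Consider a player in the game of height $2\ell$, and let $X=e^{S-K\tau}$. Write $a=a_{2\ell}$ and $a'=a_\ell$, and set
$$
q=\frac{a'}{a'-a}\in[\ell,2\ell],\qquad
\theta=\frac1{q\varepsilon^2\ell^2},\qquad
b_0=\frac{2\Gamma\ell}{\varepsilon^2},\qquad
\rho=\frac{\theta}{2b_0}=\frac1{4\Gamma q\ell^3}.
$$
Call the vertices of height $\ell$ *middle* vertices. A move is *below* a middle vertex if it is made at that vertex or at one of its descendants. Mark each middle vertex at birth, independently with probability $\rho$, without informing the player.

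Let $\mathcal E$ be the event that a vertex is named, that its middle ancestor $u$ is marked, and that at most $\theta$ moves in total are below other marked vertices. Given a play with $\tau\le b_0$ and a named vertex, the expected number of moves below other marked vertices is at most $\rho b_0=\theta/2$. Hence $\mathcal E$ has conditional probability at least $\rho/2$. Also $X\le1$ when $\tau>b_0$. Therefore
$$
\mathbb EX^a\le1+\frac2\rho\,\mathbb E[X^a;\mathcal E]. \tag{6}
$$

Let $\sigma$ be the number of moves completed when one of the following first occurs.

- The player chooses a move that would bring the number of moves below some marked vertex above $\theta$. Let $u^*$ be that vertex.
- The player stops. Let $u^*$ be the middle ancestor of the named vertex, if there is one and it is marked. Otherwise $u^*$ is undefined.

On $\mathcal E$ we have $u^*=u$, and at most $2\theta$ of the first $\sigma$ moves are below marked vertices.

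*Step 3: masking.* Define $\widetilde{\mathbb P}$ by altering those of the first $\sigma$ moves that are below marked vertices. In such a move, the kernel is evaluated with all letters after the $\ell$-th replaced by $j_0$. Whether a move is altered is determined before its letter is drawn. We may take $\delta_t=\varepsilon\ell$ for altered moves and $\delta_t=0$ otherwise. On $\mathcal E$, this gives $\frac q2\sum_t\delta_t^2\le1$. Since $q/(q-1)=a'/a$, (4) yields
$$
\mathbb E[X^a;\mathcal E]\le e\,\big(\widetilde{\mathbb E}[X^{a'};\mathcal E]\big)^{a/a'}. \tag{7}
$$

Let $S_1$ be the sum of $f$ over the word of $u^*$. Let $S_2$ be its sum over the last $\ell$ letters of the named vertex. Put
$$
X_1=e^{S_1-K\sigma},\qquad X_2=e^{S_2-K(\tau-\sigma)},
$$
with $X_1=0$ if $u^*$ is undefined, and $X_2=0$ unless a descendant of $u^*$ is named. Then $X\mathbf 1_{\mathcal E}\le X_1X_2$.

*Step 4: the first half.* A player in the game of height $\ell$ can reproduce the first $\sigma$ moves under $\widetilde{\mathbb P}$. It draws the marks itself. It replaces each move below a middle vertex by a test at that vertex, inserting the suffix of the word, or its masked version, into the kernel. It knows the suffix, whose letters are outcomes of its earlier tests. Finally it names $u^*$, or resigns if $u^*$ is undefined. Hence
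$$
\widetilde{\mathbb E}X_1^{a'}\le e^{a'V_\ell}. \tag{8}
$$

*Step 5: the second half.* Let $\mathcal H$ contain the whole history up to time $\sigma$, including $u^*$, except for the letters born below $u^*$. Under $\widetilde{\mathbb P}$, the player has not seen these letters and no kernel has read them. Given $\mathcal H$, they are therefore independent with known fair laws. There are at most $\theta$ of them.

Given $\mathcal H$, a player in the game of height $\ell$ can treat $u^*$ as its root. It first recreates these births using constant kernels. It then reproduces the rest of the play. In moves below $u^*$ it inserts the known word of $u^*$ into the kernel, and it simulates all other moves privately. It uses at most $\theta+\tau-\sigma$ moves. Since $K\theta=m^3/(q\ell^2)\le1$,
$$
\widetilde{\mathbb E}[X_2^{a'}\mid\mathcal H]\le e^{a'(V_\ell+1)}. \tag{9}
$$

The variable $X_1$ is $\mathcal H$-measurable, and $2/\rho\le16\Gamma\ell^4$. Combining (6)–(9) gives
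$$
\mathbb EX^a\le(1+16e^2\Gamma\ell^4)\,e^{2aV_\ell}.
$$
As $a>1/2$, this proves (5). ∎

## 5. Proof of Theorems 2 and 3

When discussing $\mathsf U_k$, we assume $B_n\gg n^{2k+1}$, so that $M\to\infty$. Let $\mathbb P_0$ be the law of the same procedure when each child is chosen uniformly. Under $\mathbb P_0$, the path $\Phi$ has the law of $\phi^n$.

The probes performed do not depend on $\nu$. So under rule $\nu$, the record of all calls and choices has density $R_\nu$ with respect to $\mathbb P_0$. Under $\mathsf U_k$ it has density $1/W$. Hence, for every $U\subset\mathcal K$,
$$
\mathbb E[W;\Phi\in U]=\mathbb P(\phi^n\in U),\qquad
\mathbb E[W^2;\Phi\in U]=\mathbb E_0[W;\Phi\in U]. \tag{10}
$$
These identities hold for every $M$. We need three auxiliary lemmas.

**Lemma 3.** *There are continuous maps $\chi(\cdot,c):\mathcal S\to\mathcal X$, for $c\in\mathcal P_k$, with the following properties.*

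*(i) For $z\notin\Sigma_k$, the points $\chi(z,c)$, $c\in\mathcal P_k$, are distinct.*

*(ii) Let $v'$ have depth at most $n-k$, a letter in $c$, and a parent in state $z$. Then each fixed coordinate of $\hat\chi(v')$ approaches that of $\chi(z,c)$ in probability, uniformly in $z$.*

For $g\in C([0,1]\times\mathcal X)$ and $j\in c\in\mathcal P_k$, put
$$
\gamma^g_j(t,z)=g(t,\chi(z,c))-\log\sum_{c'\in\mathcal P_k}p_{c'}(z)e^{g(t,\chi(z,c'))}.
$$

**Lemma 4.** *Fix a rule $g=g_\nu$.*

*(i) For every $\eta>0$,* $\ \frac1n\log\mathbb P_0\big(|\log R_\nu-n\langle\gamma^g,\Phi\rangle|>\eta n\big)\to-\infty$.

*(ii) Under rule $\nu$, at a step $i<n-k$ from state $z$, the conditional probability of choosing letter $j$ is $p_j(z)e^{\gamma^g_j(i/n,z)}+o(1)$, uniformly in $i$ and $z$.*

**Lemma 5.** *Suppose $\phi$ spends zero time in $\Sigma_k$, and let $\eta>0$. Every sufficiently small closed ball $U$ around $\phi$ satisfies*
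$$
\limsup_n\frac1n\log\mathbb E[W^2;\Phi\in U]\le-(2I-I_k)(\phi)+\eta .
$$

*Proof of Theorem 3.* For (a), let $\phi\in G$ and let $U\subset G$ be a closed ball around $\phi$. The variable $\hat p(U)$ vanishes unless the strategy reaches $U$. By the Cauchy–Schwarz inequality,
$$
\mathbb E\,\hat p(G)^2\ge\mathbb E\,\hat p(U)^2\ge\frac{\mathbb P(\phi^n\in U)^2}{\pi_n(U,B_n)} .
$$
By Lemma 1 and Theorem 1, the lower exponential rate of the right-hand side is at least $-2I(\phi)+\inf_UI_k$. Shrink $U$, use lower semicontinuity of $I_k$, and optimize over $\phi$.

For (b), unbiasedness is the first identity in (10). The bound follows from Lemma 5 and a finite cover of $G$. ∎

*Proof of Theorem 2.* (a) First suppose that $\phi\in G$ spends zero time in $\Sigma_k$. For a small closed ball $U\subset G$ around $\phi$, (10) and the Cauchy–Schwarz inequality give
$$
\mathbb P(\Phi\in G)\ge\frac{\mathbb P(\phi^n\in U)^2}{\mathbb E[W^2;\Phi\in U]} .
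$$
By Lemmas 1 and 5, $\liminf\frac1n\log\mathbb P(\Phi\in G)\ge-I_k(\phi)$.

For general $\phi\in G$, consider $\phi^{\eta,u}(t)=(1-\eta)\phi(t)+\eta tu$, where $u$ is a probability vector. For almost every $t>0$, the slice of $\Sigma_k$ in the hyperplane $\sum_jz_j=t$ is null in that hyperplane. The map $u\mapsto\phi^{\eta,u}(t)$ is an affine injection of the simplex into the same hyperplane. By Fubini's theorem, $\phi^{\eta,u}$ spends zero time in $\Sigma_k$ for almost every $u$. As $\eta\to0$, these paths eventually lie in $G$, and $I_k(\phi^{\eta,u})\to I_k(\phi)$ by Lemma 1.

(b) Since $I_k(\phi)=0$, we have $\dot\phi_j=\dot\phi_c\,p_j(\phi)/p_c(\phi)$ almost everywhere, for $j\in c\in\mathcal P_k$. By Lemma 3(i) and compactness, we can choose $\delta>0$ so that the compact sets
$$
Q_c=\{(t,\chi(z,c)):\ t\in[0,1],\ z\in\mathcal S,\ |z-\phi(t)|\le\delta\},\qquad c\in\mathcal P_k,
$$
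are disjoint, and so that the $\delta$-ball around $\phi$ lies in $G$.

Take $r\in\mathcal R$ with $\int|r-\dot\phi|\le\eta$. By Tietze's theorem and density, some rule $g_\nu$ is within $\eta$ of $\log(r_c(t)/p_c(\phi(t)))$ on each $Q_c$. Define the probability vector
$$
b_j(t,z)\propto p_j(z)\frac{r_c(t)}{p_c(\phi(t))},\qquad j\in c .
$$
By Lemma 4(ii), while the state is within $\delta$ of $\phi$, rule $\nu$ chooses the next letter with law $b(t,z)+O(\eta)+o(1)$, except in the last $k$ steps. The field $b$ is $2L$-Lipschitz in $z$ whatever $r$ is, and $\int|b(t,\phi(t))-\dot\phi(t)|\,dt\le\eta$.

The martingale part of the path tends uniformly to zero in probability, by Doob's inequality. Gronwall's lemma then bounds the distance to $\phi$, up to the first exit from the $\delta$-tube, by $C\eta$ with probability tending to one. Here $C$ depends only on $L$. If $C\eta<\delta$, there is no exit. Since $\omega_\nu\ge2^{-\nu}$ for large $n$, we get $\liminf\mathbb P(\Phi\in G)\ge2^{-\nu}$. ∎

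### 5.1. Proofs of auxiliary lemmas

*Proof of Lemma 3.* For $T=(y;T_1,\dots,T_s)$, define recursively
$$
F_T=\sum_{j\in y}p_j\prod_{a=1}^s\partial_jF_{T_a}.
$$
Define $F_T^n$ by the same recursion, with $\partial_jF$ replaced by
$$
\Delta^n_jF(z)=n\big(F(z+e_j/n)-F(z)\big)=\int_0^1\partial_jF(z+xe_j/n)\,dx .
$$
By induction, $F^n_T\to F_T$ uniformly near $\mathcal S$, together with derivatives of every order.

Again by induction, a run of $T$ at state $z$ has mean $F^n_T(z)$ and second moment bounded uniformly in $n$ and $z$. Indeed, suppose this holds for $T_1,\dots,T_s$. Given the letter $j$ of $v'$, the variables $D_{T_a}(v')$ are independent, with means $\Delta^n_jF^n_{T_a}(z)$ and variances $n^{-2}\cdot2n^2\cdot O(1)=O(1)$. The claim for $T$ follows. Consequently, an average of $M$ copies of $D_T(v')$ approaches $\partial_jF_T(z)$ in $L^2$, uniformly in $z$.

Let $\chi_i(z,j)$ consist of the label of $j$ and the numbers $\tanh\partial_jF_T(z)$, $T\in\mathcal T_i$. We prove the following by induction on $i$.

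- If $j\sim_ij'$, then $\chi_i(\cdot,j)\equiv\chi_i(\cdot,j')$.
- If $j\not\sim_ij'$ and $z\notin\Sigma_i$, then $\chi_i(z,j)\ne\chi_i(z,j')$.

The lemma then holds with $\chi=\chi_k$. Both statements are immediate for $i=0$. Assume them for $i$, and let $T=(y;T_1,\dots,T_s)\in\mathcal T_{i+1}$. Choose a letter $j_c$ in each $c\in\mathcal P_i$. The first statement gives
$$
F_T=\sum_{c\in\mathcal P_i}p_c\,m_{T,c},\qquad m_{T,c}=\mathbf 1\{c\subset y\}\prod_a\partial_{j_c}F_{T_a}.
$$
Let $j\sim_ij'$ and $\partial=\partial_j-\partial_{j'}$. Then $\partial F_{T_a}\equiv0$. Since derivatives commute, $\partial m_{T,c}\equiv0$, and so
$$
\partial F_T=\sum_{c\in\mathcal P_i}(\partial p_c)\,m_{T,c}. \tag{11}
$$
If $j\sim_{i+1}j'$, the right-hand side vanishes. This proves the first statement for $i+1$.

Suppose instead that $j\not\sim_{i+1}j'$ and $z\notin\Sigma_{i+1}$. Then $\partial p_c(z)\ne0$ for some $c$. The functions $c\mapsto m_{T,c}(z)$, $T\in\mathcal T_{i+1}$, span an algebra on the finite set $\mathcal P_i$. This algebra contains the constants, and it separates points because $z\notin\Sigma_i$. It therefore contains every function on $\mathcal P_i$. By (11), $\partial F_T(z)\neq0$ for some $T$. Finally, letters in different blocks of $\mathcal P_i$ are already separated by $\chi_i$, whose coordinates are among those of $\chi_{i+1}$. ∎

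*Proof of Lemma 4.* Suppose step $i$ starts at $z$ and the chosen letter is $j$. Let $\xi_i$ be the logarithm of the corresponding factor of $R_\nu$, minus $\gamma^g_j(i/n,z)$. Then $|\xi_i|\le4\|g\|_\infty$.

Given the past, the $M$ children and their fingerprints are independent and identically distributed. Lemma 3(ii), uniform continuity of $g$ and Chebyshev's inequality give
$$
\mathbb E_0\big[|\xi_i|\,\big|\,\text{past}\big]=o(1),\qquad\text{uniformly for }i<n-k .
$$
By boundedness and successive conditioning, $\mathbb E_0\exp(x\sum_i|\xi_i|)=e^{o(n)}$ for every fixed $x>0$. Markov's inequality and (2) prove (i). The probability in (ii) equals $\mathbb E_0[\mathbf 1\{\text{letter }j\text{ is chosen}\}e^{\gamma^g_j+\xi_i}\mid\text{past}]$, which proves (ii). ∎

*Proof of Lemma 5.* Fix a rule $g=g_\nu$. For large $n$,
$$
W\le2^\nu R_\nu^{-1}\le2^\nu e^{2n\|g\|_\infty}.
$$
By (10), Lemma 4(i) and the large deviation upper bound,
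$$
\limsup_n\frac1n\log\mathbb E[W^2;\Phi\in U]\le-\inf_U\langle\gamma^g,\cdot\rangle-\inf_UI .
$$
As $U$ shrinks, the right-hand side tends to $-\langle\gamma^g,\phi\rangle-I(\phi)$. Since $2I-I_k=I+A_k$, it remains to show that
$$
\sup_g\langle\gamma^g,\phi\rangle\ge A_k(\phi). \tag{12}
$$
The map $g\mapsto\gamma^g$ is $2$-Lipschitz in the uniform norm, so we may take the supremum over all continuous $g$.

Fix $r\in\mathcal R$ and $\delta>0$. Choose a compact set $E\subset[0,1]$ of measure at least $1-\delta$ on which $\phi(t)\notin\Sigma_k$. By Lemma 3(i), the map $(t,c)\mapsto(t,\chi(\phi(t),c))$ is a continuous injection on the compact set $E\times\mathcal P_k$. Tietze's theorem gives a continuous $g$ with $\|g\|_\infty\le\|\bar h^r\|_\infty$ and
$$
g(t,\chi(\phi(t),c))=\log\frac{r_c(t)}{p_c(\phi(t))},\qquad t\in E,\ c\in\mathcal P_k .
$$
For $t\in E$ we then have $\gamma^g(t,\phi(t))=\bar h^r(t,\phi(t))$. Hence
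$$
\langle\gamma^g,\phi\rangle\ge\langle\bar h^r,\phi\rangle-3\delta\|\bar h^r\|_\infty .
$$
Let $\delta\to0$ and take the supremum over $r$. Lemma 1 gives (12). ∎

## 6. Conclusion

For the dynamics and budget ranges covered here, the feedback determines what restarts can achieve. They remove the visible part of the action and no more, and knowledge of the model does not improve the exponent. A budget of order $n^3$ is needed before indirect information about hidden transitions changes the rate.

When $k^*\ge2$, our bounds need not match between $n^3$ and $n^{2k^*+1}$. The rate in the critical window $B\asymp n^3$ is also open. We have not treated boundaries, unbounded jumps or infinite horizons. The constants of the universal strategy may be very large, and it would be useful to find practical selection rules with the same rates.

## References

Aldous D, Vazirani U (1994) "Go with the winners" algorithms. *Proc. 35th IEEE FOCS*, 492–501.

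Bucklew JA, Nitinawarat S, Wierer J (2004) Universal simulation distributions. *IEEE Trans. Inform. Theory* 50(11):2674–2685.

Cérou F, Martel S, Rousset M (2022) Fluctuations of rare event simulation with Monte Carlo splitting in the small noise asymptotics. arXiv:2212.04750.

Dean T, Dupuis P (2009) Splitting for rare event simulation: A large deviation approach to design and analysis. *Stochastic Process. Appl.* 119(2):562–587.

Dupuis P, Ellis RS (1997) *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley.

Ecoffet A, Huizinga J, Lehman J, Stanley KO, Clune J (2021) First return, then explore. *Nature* 590:580–586.

Garcia E, Bermolen P, Jonckheere M, Shneer S (2025) Efficiency of parallel and restart exploration strategies in model free stochastic simulations. arXiv:2503.03565.

Glasserman P, Heidelberger P, Shahabuddin P, Zajic T (1998) A large deviations perspective on the efficiency of multilevel splitting. *IEEE Trans. Automat. Control* 43(12):1666–1679.

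Kemeny JG, Snell JL (1960) *Finite Markov Chains*. Van Nostrand.

Larsen KG, Skou A (1991) Bisimulation through probabilistic testing. *Inform. Comput.* 94(1):1–28.

Luby M, Sinclair A, Zuckerman D (1993) Optimal speedup of Las Vegas algorithms. *Inform. Process. Lett.* 47(4):173–180.

Mhammedi Z, Foster DJ, Rakhlin A (2024) The power of resets in online reinforcement learning. arXiv:2404.15417.

Rosenbluth MN, Rosenbluth AW (1955) Monte Carlo calculation of the average extension of molecular chains. *J. Chem. Phys.* 23(2):356–359.

Valiant LG, Vazirani VV (1986) NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.* 47:85–93.

Veach E, Guibas LJ (1995) Optimally combining sampling techniques for Monte Carlo rendering. *Proc. SIGGRAPH '95*, 419–428.

Webber RJ, Aristoff D, Simpson G (2020) A splitting method to reduce MCMC variance. arXiv:2011.13899.
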